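\documentclass[12pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb,hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\twr}{\mathsf{twr}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Private PAC learning pays a tower for symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is symmetric if it commutes with every permutation of the domain that preserves the hypothesis class.
We construct classes of bounded VC dimension and Littlestone dimension $d$ that can be learned with approximate
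differential privacy from $\tilde O(\log^* d)$ examples, while every symmetric private learner, proper or not,
needs $\Omega(d\log d)$. The second bound is the largest possible, since $O(d\log d)$ examples suffice to learn
any class symmetrically. Hence the worst-case cost of symmetry is a tower function of the private sample complexity.
Under pure privacy the cost is infinite: some class is learnable from a constant number of examples and has no
symmetric learner at all.
\end{abstract}

\section{Introduction}

A differentially private learner \cite{DMNS,KLNRS} has to infer a classifier from a sample while revealing little
about any single example. The number of examples that this takes is by now well studied.
Alon, Livni, Malliaris and Moran \cite{ALMM} proved that a class of Littlestone dimension $d$ needs
$\Omega(\log^* d)$ examples, and Bun, Livni and Moran \cite{BLM} proved that finitely many suffice when $d$ is finite.
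The upper bound was improved in \cite{GGKM,Lyu}, and then to $O(d\log d)$ by Moran and Yan \cite{MY}.
Both ends of this range occur. Thresholds can be learned from $\tilde O(\log^* d)$ examples \cite{CLNSS}, whereas
Stemmer and Tsfadia \cite{ST} found classes of VC dimension two that need $\Omega(d\log d)$.
Dharangutte and Sanyal \cite{DS} gave a parameter that determines where a given class lies.

The proof in \cite{ALMM} starts by simplifying the learner. Ramsey's theorem provides a large {\it homogeneous}
set, on which the probability of labelling $x$ positively is essentially determined by the position of $x$ among
the sample points. On this set, order-isomorphic inputs are treated alike, and the names of the points are of no use.

This property makes sense for every class. Call a learner {\it symmetric} if renaming its input by a permutation
that preserves the class merely renames its output. We study the following question, which to our knowledge is new:
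\begin{center}
``Can a private learner be assumed to respect the symmetries of the class?''
\end{center}

The requirement looks mild. A symmetric learner may be improper, randomized and computationally unbounded, and it
may use everything that is intrinsic to the class. Without privacy it loses nothing.
Littlestone's optimal online algorithm \cite{Lit} is symmetric, and so is the one-inclusion predictor \cite{HLW}
when it uses a uniformly random optimal orientation.

With privacy, the answer is negative by nearly the widest possible margin. We construct classes that lie at the bottom
of the above range for arbitrary learners and at its top for symmetric ones (Theorem~\ref{thm:main}).
The efficient learner relies on a choice that has no meaning in terms of the class, namely an order in which its
elements were created. No bound that holds for all private learners, such as those of \cite{ALMM,ST,DS}, can detect
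this phenomenon.

\subsection{Amenability vs.\ symmetric private learning}

Accuracy and privacy are closed convex conditions on a learner. Therefore the classical Hunt--Stein averaging
argument (see \cite{LR}) symmetrizes a private learner for free whenever the automorphism group of the class is
amenable in the topology of pointwise convergence. This applies to thresholds over $\mathbb Q$, by Pestov's dynamical
form of Ramsey's theorem \cite{Pes}. It also applies to every finite domain, so our examples have to be infinite.

They come from model theory. At their core is the {\it free pseudospace} of Baudisch, Martin-Pizarro and
Ziegler \cite{BMZ} and Tent \cite{Tent}, which we extend by a free completion in the manner of Hall \cite{Hall}.
Evans \cite{Ev} showed that a simple directed structure can become geometrically complicated when its orientation
is forgotten. Evans, Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{EHN} used orientations to prove non-amenability for automorphism
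groups of sparse graphs. Our examples rest on the same idea. The result on pure privacy is also close in
spirit to a theorem of Ben Yaacov, Ibarluc\'ia and Tsankov \cite{BIT}, by which a stable relation need not be
approximable by invariant inner products. These works are qualitative and do not concern learning.

\paragraph{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:pre} collects the background.
The separations are proved in Section~\ref{sec:sep}, and the matching upper bound in Section~\ref{sec:upper}.

\section{Main Results}\label{sec:main}

All domains are countable, and {\it accurate} means $(\frac1{16},\frac1{16})$-accurate in the realizable PAC model.
The remaining definitions are in Section~\ref{sec:pre}. Unless stated otherwise, $0<\eps\le1$ and $0<\delta\le\frac12$.

\begin{theorem}[Symmetry turns an easy class into a hardest one]\label{thm:main}
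For every $n\ge2$ there is a class $\cH_n$ of VC dimension at most $8$, with $n\le\Ldim(\cH_n)\le 3n+2$, such that
for all $\eps,\delta$:
\begin{enumerate}
\item $\cH_n$ has an accurate $(\eps,\delta)$-private learner with sample complexity
\[O\Bigl(\frac{\log^* n}{\eps}\,\log^2\frac{\log^* n}{\delta}\Bigr).\]
\item Every symmetric accurate $(\eps,\delta)$-private learner for $\cH_n$ has sample complexity at least
\[\frac n\eps\,\ln\Bigl(1+\frac{\eps}{2n\delta}\Bigr).\]
\end{enumerate}
\end{theorem}

Under pure privacy, symmetry changes which classes can be learned.

\begin{theorem}[Pure privacy can be incompatible with symmetry]\label{thm:pure}
There is a class that has an accurate $(\eps,0)$-private learner with sample complexity $O(1/\eps)$, but has no
symmetric accurate $(\eps',0)$-private learner, for any $\eps'<\infty$ and any sample size.
\end{theorem}

Under approximate privacy it does not. The learner of Moran and Yan \cite{MY} depends on infinitely many arbitrary
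choices, and we show that these can be replaced by invariant random ones.

\begin{theorem}[Littlestone classes have symmetric private learners]\label{thm:upper}
Every class of Littlestone dimension $1\le d<\infty$ has a symmetric accurate $(\eps,\delta)$-private learner with
sample complexity $O\bigl(\frac d\eps\log\frac{d}{\eps\delta}\bigr)$.
\end{theorem}

So Item 2 of Theorem~\ref{thm:main} is tight up to a constant factor whenever $\delta\le(\eps/n)^2$.
To compare the two kinds of learners directly, let $m(\cH)$ be the least $m\geq 1$ for which $\cH$ has an accurate
$(0.1,(100m)^{-3})$-private learner with $m$ examples. Let $m_{\rm sym}(\cH)$ be the same quantity for symmetric learners.

\begin{corollary}[The price of symmetry is a tower]\label{cor:tower}
Every class satisfies $m_{\rm sym}(\cH)\le\twr\bigl(O(m(\cH))\bigr)$. There are classes with $m(\cH)$ finite and
arbitrarily large for which
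\[m_{\rm sym}(\cH)\ge\twr\Bigl(\Omega\Bigl(\frac{m(\cH)}{\log^2 m(\cH)}\Bigr)\Bigr).\]
\end{corollary}

\section{Preliminaries}\label{sec:pre}

\subsection{PAC learning}

A hypothesis is a function $h:X\to\{\pm1\}$, which we identify with the set $h^{-1}(+1)$.
Its loss under a distribution $D$ on $X\times\{\pm1\}$ is $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$.
A learner $\cA$ with sample complexity $m$ assigns to each $S\in(X\times\{\pm1\})^m$ a Borel probability measure
$\cA(S)$ on $\{\pm1\}^X$. It is {\it accurate} for $\cH$ if, whenever some member of $\cH$ has loss zero under $D$,
\[\Pr_{S\sim D^m,\ h\sim\cA(S)}\bigl[L_D(h)\le\tfrac1{16}\bigr]\ge\tfrac{15}{16}.\]

\paragraph{Littlestone dimension}
Consider a complete binary tree whose internal vertices are labelled by points of $X$. Each root-to-leaf path
prescribes a label for every point on it, according to the direction it takes there. The tree is shattered by $\cH$
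if all these prescriptions are realized in $\cH$. The largest depth of a shattered tree is $\Ldim(\cH)$, and
$\Ldim(\emptyset)=-1$. This number bounds the VC dimension from above, and it equals the optimal mistake bound of a
deterministic online learner \cite{Lit}.

We need two standard consequences of $\Ldim(\cH)<\infty$. First, $\cH$ is countable, because each member is the
predictor of the optimal online learner after finitely many counterexamples. Second, the dual class
$\{h\mapsto h(x):x\in X\}$ has finite Littlestone dimension. This follows from Shelah's characterization by
thresholds (\cite{She}; see \cite[Theorem 3]{ALMM}), which is symmetric in points and hypotheses.

\paragraph{Symmetry}
A permutation $g$ of $X$ acts on hypotheses as on sets, and on examples by $g(x,y)=(gx,y)$.
Let $\Aut(\cH)$ be the group of permutations with $g\cH=\cH$.

\begin{definition}[Symmetric learner]
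A learner $\cA$ for $\cH$ is symmetric if for all $g\in\Aut(\cH)$ and all $S$, the measure $\cA(gS)$ is the law of
$gh$ for $h\sim\cA(S)$.
\end{definition}

\subsection{Privacy}

An algorithm $\cA$ is {\it $(\eps,\delta)$-private} if $\cA(S)(E)\le e^\eps\cA(S')(E)+\delta$ for all events $E$ and all
inputs $S,S'$ that differ in one entry. For inputs that differ in $k$ entries, iteration gives
\begin{equation}\label{eq:group}
\cA(S)(E)\le e^{k\eps}\cA(S')(E)+\delta\,\frac{e^{k\eps}-1}{e^\eps-1}.
\end{equation}

We use three known $(\eps,\delta)$-private procedures. Each receives independent draws from an unknown distribution
and succeeds with probability at least $0.99$.
\begin{itemize}
\item {\it Median.} Given $k_0=O\bigl(\frac{\log^*n}{\eps}\log^2\frac{\log^*n}{\delta}\bigr)$ draws of a random variable
$V\in[n+1]$, where $n\ge 2$, it finds an integer $t$ with $\Pr[V\le t]\ge\frac14$ and $\Pr[V\ge t]\ge\frac14$.
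Indeed, Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS} privately find a point between the minimum and the
maximum of this many values, with any fixed confidence. Apply their algorithm to the middle third of the sorted draws,
taken in random order.
\item {\it Histogram} \cite{BNS16}. For any constant $\eta>0$, given $O(\frac1\eps\log\frac1\delta)$ draws, it lists
$O(1)$ of the values drawn. The list includes every value of probability at least $\eta$.
\item {\it Selection} \cite{KLNRS}. Given a list of $O(1)$ hypotheses and $O(1/\eps)$ examples, it picks one whose loss
exceeds the least loss in the list by at most $\frac1{32}$. This procedure is $(\eps,0)$-private.
\end{itemize}
An algorithm that calls such procedures adaptively, and otherwise uses only their outputs, is $(\eps,\delta)$-private
provided that each example affects only one input entry of one call.

\subsection{Additional notations}

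We write $[n]=\{1,\dots,n\}$. The tower function is given by $\twr(0)=1$ and $\twr(k+1)=2^{\twr(k)}$, and $\log^*x$ is
the least $k$ with $\twr(k)\ge x$. In a partial order, the {\it join} $u\vee v$ is the least upper bound of $u$ and $v$,
if there is one.

\section{A lower bound for symmetric learners on an easy class}\label{sec:sep}

This section proves Theorems~\ref{thm:main} and~\ref{thm:pure}.

\subsection{Proof overview}

We build a partial order with $n$ levels by repeatedly copying one node of a maximal chain. The points of the domain
are attached to nodes, and a hypothesis consists of the points attached below a given node.
Every possible building step is carried out infinitely often. As a result, the same structure can be built in many
different orders, and any two isomorphic starting points are related by an automorphism.

\paragraph{Learning with a history}
Once a building order is fixed, each level becomes a rooted tree, in which the parent of a node is the node it was
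copied from. A node on the tree path between two accurate nodes is again accurate.
The learner chooses a level by a private median, uses the root to move its candidates onto one branch, and chooses a
scale on that branch by a second private median. Both medians range over $O(n)$ values, which is the source of the
$\log^*n$.

\paragraph{Learning without one}
Spread the positive examples evenly along a maximal chain. Replacing one node of the chain changes about $m/2n$ of the
$m$ examples. Privacy therefore prevents the output from singling out the true node among its many alternatives.
Symmetry lets us apply this fact repeatedly, with errors that add up instead of growing exponentially.
We conclude that the output is likely to be accurate for some chain that is $2n-1$ replacements away.

The construction includes a special step which ensures that a {\it pair} of points on such a distant chain looks exactly
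like a pair of negative points. By a second moment bound, the output cannot then separate the distant points from the
negative ones. The step is arranged so that it adds at most two points to any hypothesis, and so it does not hurt the
first learner.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $n\ge1$. A {\it diagram} has two kinds of elements: {\it nodes}, each with a level in $[n]$, and {\it points}.
It has {\it edges}, each joining two nodes of consecutive levels, and {\it incidences}, each joining a point and a node.
Write $u\le v$ if there is an ascending path of edges from $u$ to $v$, possibly of length zero.
A {\it flag} is an ascending path $(a_1,\dots,a_n)$. For a node $w$ let
\[h_w=\{x:\ x\text{ is a point incident to some node }v\le w\}.\]

\begin{definition}[Moves]\label{def:moves}
A move enlarges a diagram in one of the following ways.
\begin{enumerate}
\item[(M1)] Add an isolated point.
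\item[(M2)] Given a node $v$, add a point incident to $v$. We call $v$ the \emph{home} of this point.
\item[(M3)] Given a flag $(a_1,\dots,a_n)$ and $i\in[n]$, add a node of level $i$, joined to those of $a_{i-1},a_{i+1}$
that exist. We call it a \emph{copy} of $a_i$. Substituting it for $a_i$ gives a new flag.
\item[(M4)] Given a flag, a level $i\in[n]$ and two existing points $x,x'$ (possibly equal), make $2n-1$ copies as in (M3),
at the levels
\begin{equation}\label{eq:zigzag}
1,2,\dots,n-1,n,n-1,\dots,2,1,
\end{equation}
each time using the flag produced by the previous step. Then make $x$ and $x'$ incident to the level-$i$ node of the
last flag. We call them \emph{guests} of that node.
\end{enumerate}
\end{definition}

A {\it completion} of a finite diagram $B$ is the union of a sequence $B=B_0\subset B_1\subset\cdots$ in which each term
arises from the previous one by a move, and every move whose data lie in the union is made infinitely often.
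Completions exist, since only finitely many moves are available at each stage.

Let $M$ be a completion of a single flag, let $X$ be its set of points, and put
\[\cH_n=\{h_w:\ w\text{ is a node of }M\}.\]
We fix one sequence of moves that builds $M$ from a flag, and call it {\it the history}.
A {\it seed} is a finite subdiagram of $M$ of which $M$ is a completion, by any sequence of moves.
Every automorphism of $M$ restricts to an element of $\Aut(\cH_n)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use four lemmas. The first describes $M$ in terms of the history. In it, homes and copies are those of the history.

\begin{lemma}[Structure of the class]\label{lem:structure}
\
\begin{enumerate}
\item All but at most two points of $h_w$ have a home $v\le w$. We call the others \emph{exceptional} for $w$.
\item A nonempty finite set of nodes with an upper bound has a join, and this is the join of at most two of its members.
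\item Make the nodes of level $\ell$ into a rooted tree $T_\ell$, in which each copy is a child of its original.
For every node $w$, the nodes of level $\ell$ that are comparable with $w$ form a connected subset of $T_\ell$.
\item The VC dimension of $\cH_n$ is at most $8$, and $n\le\Ldim(\cH_n)\le3n+2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[The history yields an efficient learner]\label{lem:learner}
For $n\ge2$, the class $\cH_n$ has an accurate $(\eps,\delta)$-private learner with sample complexity $O(k_0)$.
\end{lemma}

The third lemma says that $M$ does not remember its history, and the fourth exploits this.

\begin{lemma}[Seeds]\label{lem:seeds}
\
\begin{enumerate}
\item If a seed arises from a subdiagram $B$ by finitely many moves, then $B$ is a seed.
\item Any finite sequence of moves starting from a seed can be carried out inside $M$, so that the result is a seed.
\item Every isomorphism between two seeds extends to an automorphism of $M$.
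\item If a point $x$ and a node $w$ belong to a seed, then $x\in h_w$ holds in $M$ if and only if it holds in the seed.
\end{enumerate}
\end{lemma}

\begin{lemma}[Symmetric learners leak]\label{lem:lower}
Let $n\ge1$, $0<\eps<\infty$, $\delta\ge0$, and put $a=e^\eps-1$. If $\cH_n$ has a symmetric accurate $(\eps,\delta)$-private
learner with sample complexity $m$, then
\[(2n-1)\,\delta\,\frac{e^{am/(2n)}-1}{a}\ge\frac{15}{16}.\]
\end{lemma}

Lemmas~\ref{lem:structure} and~\ref{lem:learner} give the dimension bounds and Item 1.
For Item 2, note that $(e^{am/(2n)}-1)/a$ increases with $a$, and that $a\le2\eps$ when $\eps\le1$.
Lemma~\ref{lem:lower} thus gives $\frac{n\delta}{\eps}\,(e^{\eps m/n}-1)\ge\frac12$, which rearranges to the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure}}

We start with an observation about arbitrary diagrams.

\begin{claim}\label{cl:move}
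A move changes neither the order between old nodes nor the relation $x\in h_w$ between old points and old nodes.
After a move (M4), no old node lies below a new node, and no old node lies above the node that received the guests.
\end{claim}

\begin{proof}
A path between old nodes that passes through a copy can be rerouted through its original. So (M3), and hence every
move, preserves the order between old nodes.

In (M4), let $(b_1,\dots,b_n)$ be the flag after the first $n$ steps, and let $(c_1,\dots,c_n)$ be the last flag, so that
$c_n=b_n$. These are all the new nodes. An edge descending from $b_j$ or $c_j$ ends at $b_{j-1}$ or $c_{j-1}$, and the only
edge ascending from $c_j$ ends at $c_{j+1}$. This proves the second sentence.
An old point gains an incidence only by becoming a guest, so the first sentence follows.
\end{proof}

\paragraph{Item 1}
We show, by induction along the history, that the nodes $v\le w$ have at most two guests in total.
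By Claim~\ref{cl:move}, this set of guests never changes after the move that creates $w$.
If $w$ is created by (M3), the set is that of $a_{i-1}$, or is empty when $i=1$.
If $w$ is created by (M4), it is contained in $\{x,x'\}$.

\paragraph{Item 2}
We use the standard argument for dismantlable lattices \cite{KR}. Regard the nodes as born one at a time, starting with the
initial flag from bottom to top. At birth, a node $v$ has at most one lower neighbour $v^-$ and at most one upper neighbour
$v^+$. Later steps preserve the order. Hence for every $u$ older than $v$,
\[u<v\ \Longrightarrow\ u\le v^-,\qquad\qquad u>v\ \Longrightarrow\ u\ge v^+.\]
We claim that neither of the following patterns occurs:
\begin{enumerate}
\item[(i)] nodes $u_1,u_2\le v_1,v_2$ with no $z$ satisfying $u_1,u_2\le z\le v_1,v_2$;
\item[(ii)] nodes $u_1,u_2,u_3,v_1,v_2,v_3$ such that $u_i\le v_j$ exactly when $i\ne j$.
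\end{enumerate}
In either pattern the nodes are necessarily distinct. Take an occurrence with the least sum of birth times.
If its youngest node is $u_i$, replace it by $u_i^+$, and if it is $v_j$, replace it by $v_j^-$.
The result is an occurrence of the same pattern with a smaller sum, a contradiction.

Since (i) does not occur, a common upper bound of two nodes that has the least possible level is their join.
Joins of bounded finite sets follow by induction. Since (ii) does not occur, among any three nodes with a common upper bound,
one lies below the join of the other two. This reduces every join to two members.

\paragraph{Item 3}
The statement holds for the initial flag. Suppose that a copy $z$ of $z_0$ is added.
An old node $w$ that is comparable with $z$ is also comparable with $z_0$. So the sets belonging to $w$ change at most by
gaining $z$, whose parent is already there. The set belonging to $z$ at level $\ell$ is that of $z^-$, or $\{z\}$, or that of
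$z^+$, according to whether $\ell$ is below, equal to, or above the level of $z$.

\paragraph{Item 4}
Suppose that $P_1,P_2,P_3$ are disjoint nonempty finite sets of points with homes, and that for each $j$ the home of a point
$x$ lies below the join of the homes of $P_j$. We say that these sets {\it force} $x$.
If $h_{w'}$ contains all three sets, then one of them has no point exceptional for $w'$, and hence $x\in h_{w'}$.

Among any nine points of $h_w$, seven have homes below $w$. Using Item 2, remove from these seven a pair whose homes have the
same join as the homes of all the points still present. Do this three times. The three pairs force the remaining point, so
the nine points are not shattered.

Next, consider the online learner that predicts $+1$ exactly when all consistent hypotheses do. It errs only on points of the
target $h_w$, and never twice on the same point. Sort its non-exceptional mistakes into three piles as they arrive.
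Put $x$ into the first pile that is empty, or whose join of homes is not above the home of $x$.
Such a pile exists, since otherwise the piles force $x$ and there is no mistake.
Each addition raises the level of a pile's join, so there are at most $3n+2$ mistakes.

Finally, start from the initial flag and proceed as follows for $i=1,\dots,n$. Make two copies of the level-$i$ node of the
current flag, give the first one a new point, and branch into the two resulting flags.
By Lemma~\ref{lem:seeds}, whose proof uses only Claim~\ref{cl:move}, we can do this inside $M$ without changing any
relation $x\in h_w$. The new points label a binary tree of depth $n$. In the finite diagram just built, the nodes below the
top of a final flag are exactly the nodes of that flag. So the tree is shattered. \qed

\subsection{Proof of Lemma~\ref{lem:learner}}

We first solve the problem for nodes. Let $\mu$ be a distribution on the nodes together with a failure symbol $\bot$, and let
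$w$ be a node. Call a node $z$ {\it $\gamma$-good} if $z\le w$ and $\mu\{v:v\le z\}\ge1-\gamma$.
Item 3 of Lemma~\ref{lem:structure} implies:
\begin{equation}\label{eq:convex}
\text{a node on the path in $T_\ell$ between two $\gamma$-good nodes is $2\gamma$-good.}
\end{equation}

\begin{claim}\label{cl:nodes}
There are an absolute constant $\tau>0$ and an $(\eps,\delta)$-private algorithm that takes $O(k_0)$ draws from $\mu$ and
lists $O(1)$ nodes, with the following guarantee. If $\mu\{v:v\le w\}\ge1-\tau$, then with probability at least $0.97$ the
list contains a $\frac1{32}$-good node.
\end{claim}

The third step below adapts the idea of first choosing a scale, due to Beimel, Nissim and Stemmer \cite{BeNS16}.
Private medians of statistics computed from disjoint blocks were used in a similar way in \cite{NTY,Yan}.

\begin{proof}
Put $\alpha=\frac1{128}$. We define random nodes $J,Y,Z,W$, each computed from a constant number of fresh draws.
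Whenever a recipe cannot be carried out its value is $\bot$, to which we give level $n+1$.
The algorithm calls Median twice and Histogram once, on disjoint data, so it is private.
We assume that all three calls succeed. Choose an integer $b$ and then $0<\kappa<\frac14$ so that
\begin{equation}\label{eq:constants}
b\bigl(2(3/4)^b+b\kappa\bigr)+2^{1-b}\le10^{-3}.
\end{equation}

\medskip\noindent{\it Step 1: choosing a level.}
Let $J$ be the join of $r$ draws. The sets $\{v:v\le z\}$ have VC dimension at most $2$, because pattern (ii) does not occur.
So for a large constant $r$, with probability at least $1-\kappa/2$, each such set that contains all $r$ draws has measure at
least $1-\alpha$. Put $\tau=\kappa/(2r)$. Then $J$ is $\alpha$-good with probability at least $1-\kappa$.
Let $\ell$ be a private median of the level of $J$. As $\kappa<\frac14$, we have $\ell\le n$.

Among $b$ independent values of $J$, pick $J'$ of level at most $\ell$ and $J''$ of level at least $\ell$.
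Let $Y$ be the oldest node of level $\ell$ with $J'\le Y\le J'\vee J''$.
Then $Y$ is $\alpha$-good except with probability at most $2(3/4)^b+b\kappa$.

\medskip\noindent{\it Step 2: moving to a branch.}
Call a vertex of $T_\ell$ {\it heavy} if $Y$ falls in its subtree with probability greater than $\frac12$.
The heavy vertices form a path that starts at the root.
Let $Z$ be the lowest common ancestor of $b$ independent values of $Y$. It lies on the path between two of them.
It is a non-heavy vertex only if all $b$ values fall in the same maximal subtree with a non-heavy root, and this has
probability at most $2^{1-b}$. By \eqref{eq:convex} and \eqref{eq:constants}, $Z$ is heavy and $2\alpha$-good with
probability at least $1-10^{-3}$.

\medskip\noindent{\it Step 3: choosing a scale.}
Let $\Lambda(z,z')$ be the level of $z\vee z'$, or $n+1$ if there is no join. By Item 3 of Lemma~\ref{lem:structure}, every
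upper bound of $y,y'\in T_\ell$ is an upper bound of the whole path between them. Hence
\begin{equation}\label{eq:monotone}
\Lambda(z,z')\le\Lambda(y,y')\qquad\text{for all $z,z'$ on the path between $y$ and $y'$},
\end{equation}
and if both sides equal the same number $s\le n$, then $z\vee z'=y\vee y'$.

For an integer $t$, define the {\it $t$-marked} vertices of $T_\ell$ recursively. The root is $t$-marked.
Another vertex $z$ is $t$-marked if $\Lambda(y,z)>t$, where $y$ is its nearest $t$-marked proper ancestor.
The markings do not depend on the data.

Let $s$ be a private median of $\Lambda(Z,Z')$, where $Z,Z'$ are independent. Given a fresh pair $Z,Z'$, let $W$ be one of the
following five values, chosen uniformly: the join $Z\vee Z'$; or, for $t\in\{s-1,s\}$, the first or the last $t$-marked vertex
on the path from $Z$ to $Z'$, not counting $Z$ itself.
We show that $W$ equals one fixed $4\alpha$-good node with probability at least $1/30000$.
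Applying Histogram to $W$ then completes the proof.

Condition on $Z$ and $Z'$ being heavy and $2\alpha$-good. They remain independent and identically distributed.
Every value of $W$ other than $\bot$ is now $4\alpha$-good. Writing $\Lambda=\Lambda(Z,Z')$, both $\Pr[\Lambda\le s]$ and
$\Pr[\Lambda\ge s]$ are at least $\frac15$.

Suppose first that $\Pr[\Lambda\ne s]\le\frac1{10}$. For four independent values $Z_1,\dots,Z_4$, with probability at least
$\frac25$ all six pairs have $\Lambda=s$. The four values lie on one path, so in this event $Z_1\vee Z_2$ and $Z_3\vee Z_4$ both
equal the join of the two extreme values. Thus $Z\vee Z'$ has an atom of mass at least $\frac25$.

Otherwise there is $t\in\{s-1,s\}$ with $\Pr[\Lambda\le t]\ge\frac1{20}$ and $\Pr[\Lambda>t]\ge\frac1{20}$.
In particular $t\ge\ell$. Cut the heavy path into blocks, starting a new block at each $t$-marked vertex.
Let $I,I'$ be the indices of the blocks of $Z,Z'$, counted from the root.
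By \eqref{eq:monotone}, $I=I'$ implies $\Lambda\le t$, and $|I-I'|\ge2$ implies $\Lambda>t$. Therefore
\[\Pr\bigl[|I-I'|\le1\bigr]\ge\tfrac1{20}\qquad\text{and}\qquad\Pr[I\ne I']\ge\tfrac1{20}.\]
The first inequality gives a $j$ with $\Pr[I=j]\ge\frac1{60}$, and the second gives $\Pr[I\ne j]\ge\frac1{40}$.
So one of the events $I<j=I'$ and $I=j<I'$ has probability at least $\frac1{4800}$.
In the former, the last marked vertex on the path is the start of block $j$.
In the latter, the first marked vertex after $Z$ is the start of block $j+1$.

In all cases, after accounting for the five choices and for the conditioning, $W$ equals a fixed $4\alpha$-good node with
probability at least $0.998/24000\ge1/30000$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Let $h_w$ be the target. Run Histogram on the examples with $\eta=\tau/128$, and let $P$ be the set of points listed with
label $+1$. Then $P\subseteq h_w$. Call an example {\it useful} if it is positive and its point is outside $P$.

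Fix a constant $u$ with $(31/32)^u\le\tau/2$. From a block of $u$ fresh examples, take the home of the first useful one, or
$\bot$ if this is undefined. Let $\mu$ be the resulting distribution, and apply Claim~\ref{cl:nodes} to it.
Finally, run Selection on the hypotheses $P$ and $P\cup h_z$, where $z$ ranges over the list. This learner is private.

If the useful examples have mass at most $\frac1{32}$, then $P$ has loss at most $\frac1{32}$.
Otherwise, a useful example is exceptional for $w$ with conditional probability at most $2\eta\cdot32=\tau/2$.
Hence $\mu\{v:v\le w\}\ge1-\tau$, and the list contains a $\frac1{32}$-good node $z$.
Then $P\cup h_z$ is contained in $h_w$ and has loss at most $\frac1{32}$.
So the output has loss at most $\frac1{16}$ unless one of the five calls fails, which has probability at most $0.05$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seeds}}

For Item 1, prepend the given moves to a sequence that builds $M$ from the seed.
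For Item 2 it is enough to treat a single move. It occurs in a sequence that builds $M$ from the seed, and we can shift its
first occurrence to the front. Item 4 follows from Claim~\ref{cl:move}.

For Item 3, let $\varphi:B\to B'$ be an isomorphism, and fix sequences that build $M$ from $B$ and from $B'$.
We extend $\varphi$ along the first sequence. Suppose that its next step is the $j$-th occurrence of some move.
Replace the data of this move by their images, and consider the $j$-th occurrence of the resulting move in the second sequence.
Send the elements created by the former occurrence to the corresponding elements created by the latter.

At each stage the map preserves levels, edges and incidences. In particular it takes flags to flags, so the next step is defined.
Extend $\varphi^{-1}$ in the same way along the second sequence. By induction along each sequence, both compositions of the two
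extensions are the identity. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\cA$ be the learner, and fix integers $K,N\ge2$. Let $C$ be the diagram that consists of a flag $(v_1,\dots,v_n)$ and
disjoint sets $X_0,X_1,\dots,X_n$ of $K$ points each. The points of $X_0$ are isolated, and for $i\ge1$ the points of $X_i$ are
incident to $v_i$ only. A {\it configuration} is a seed isomorphic to $C$.

For a configuration $c$, let $D_c$ spread mass $\frac12$ uniformly over its set $X_0$ with label $-1$, and mass $\frac1{2n}$
uniformly over each of its other sets $X_i$ with label $+1$. By Item 4 of Lemma~\ref{lem:seeds}, $D_c$ is realized by $h_{v_n}$.
Let $\nu_c$ be the output distribution of $\cA$ on a sample from $D_c^m$. Since $\cA$ is symmetric,
\begin{equation}\label{eq:equiv}
\nu_{gc}(gE)=\nu_c(E)\qquad\text{for every automorphism $g$ of $M$ and every event $E$.}
\end{equation}

\paragraph{Trees of configurations}
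Let $\cT$ be a finite tree whose edges are labelled by levels. Take a disjoint instance of $C$ for each vertex.
Along each edge with label $i$, identify all corresponding elements of the two instances, except for $v_i$ and the points of $X_i$.
Call the resulting diagram $C[\cT]$.

Attaching a leaf to $\cT$ changes $C[\cT]$ by one move (M3) and $K$ moves (M2).
So by Items 1 and 2 of Lemma~\ref{lem:seeds}, we can realize $C[\cT]$ as a seed, and then $C[\cT']$ is a seed for every
subtree $\cT'$. In particular each vertex is a configuration.

The distributions of adjacent vertices $c,c'$ are at total variation distance $\frac1{2n}$. Couple their samples so that the
number $k$ of differing entries is binomial with parameters $m$ and $\frac1{2n}$.
Then $\mathbb E\,e^{k\eps}=(1+\frac a{2n})^m\le e^{am/(2n)}$, and \eqref{eq:group} gives
\begin{equation}\label{eq:adjacent}
\nu_{c'}(E)\le e^{\eps m}\nu_c(E)+\delta',\qquad\text{where }\ \delta'=\delta\,\frac{e^{am/(2n)}-1}{a}.
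\end{equation}

Let $R=2n-1$, and let $i_1,\dots,i_R$ be the sequence \eqref{eq:zigzag}. From now on $\cT$ is the rooted tree of depth $R$ in
which each vertex of depth $t-1$ has $N+1$ children, attached by edges labelled $i_t$.
Declare $N$ of the children of each internal vertex to be {\it regular}.
Let $\cT_c$ consist of $c$ and of the descendants reached from it through regular children. Define the event
\[E(c)=\bigl\{h:\ L_{D_e}(h)\le\tfrac1{16}\text{ for some vertex $e\in\cT_c$ of depth $R$}\bigr\}.\]
For vertices $c$ of the same depth $t$, the seeds $C[\cT_c]$ are isomorphic. By Item 3 of Lemma~\ref{lem:seeds} and
\eqref{eq:equiv}, the number $p_t=\nu_c(E(c))$ depends only on $t$. Accuracy says that $p_R\ge\frac{15}{16}$.

\begin{claim}\label{cl:step}
For $1\le t\le R$ we have $p_t-p_{t-1}\le\delta'+e^{\eps m}/(N+1)$.
\end{claim}

\begin{claim}\label{cl:far}
$p_0\le8nmN^R/K$.
\end{claim}

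Together the claims give
\[\frac{15}{16}\le R\delta'+\frac{Re^{\eps m}}{N+1}+\frac{8nmN^R}{K}.\]
Letting $K\to\infty$ and then $N\to\infty$ proves Lemma~\ref{lem:lower}.

\subsubsection{Proof of Claim~\ref{cl:step}}

Let $c$ have depth $t-1$ and children $c_0,\dots,c_N$. Fix $j$, and modify $\cT$ by reattaching each $c_l$ with $l\ne j$ to $c_j$
instead of $c$, keeping the label $i_t$. This generates the same identifications, so the diagram and its configurations do not change.

In the modified tree, $c_j$ and the $N$ trees $\cT_{c_l}$ with $l\ne j$ form a subtree that is isomorphic to $\cT_c$, with $c_j$
in the role of $c$. The diagrams of both subtrees are seeds. So Item 3 of Lemma~\ref{lem:seeds} and \eqref{eq:equiv} give
\[\nu_{c_j}\Bigl(\bigcup_{l\ne j}E(c_l)\Bigr)=\nu_c(E(c))=p_{t-1}.\]
Hence the event $O_j=E(c_j)\setminus\bigcup_{l\ne j}E(c_l)$ satisfies $\nu_{c_j}(O_j)\ge p_t-p_{t-1}$, for every $j$.
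The events $O_0,\dots,O_N$ are disjoint, so one of them has $\nu_c(O_j)\le1/(N+1)$. Apply \eqref{eq:adjacent} to it. \qed

\subsubsection{Proof of Claim~\ref{cl:far}}

Let $c$ be the root and let $e$ be a vertex of depth $R$. They have the same set $X_0$.
Let $X'_1,\dots,X'_n$ be the other point sets of $e$. These are disjoint from $c$, because every level occurs in \eqref{eq:zigzag}.
Put
\[\Delta_i(h)=\frac{|h\cap X_i'|-|h\cap X_0|}{K}.\]
Then $L_{D_e}(h)=\frac12\bigl(1-\frac1n\sum_i\Delta_i(h)\bigr)$. So if this loss is at most $\frac1{16}$, some $\Delta_i(h)$ is at
least $\frac78$. We bound the second moment of $\Delta_i$, as one does for lines in a finite plane (see \cite{FX,DS}).

Fix $i\ge1$ and distinct points $x,x'\in X_0\cup X'_i$. Form $\tilde c$ from $c$ by inserting those of $x,x'$ that lie in $X_i'$, as
isolated points, and deleting equally many points of $X_0\setminus\{x,x'\}$. We claim that $\tilde c$ is a configuration.
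This is clear if nothing was inserted. Otherwise, consider the diagram of the path from $c$ to $e$, which is a seed.
It arises from $\tilde c$ by one move (M4), with level $i$ and with the inserted points as guests, followed by moves (M1) and (M2)
that supply the missing points. So $\tilde c$ is a seed by Item 1 of Lemma~\ref{lem:seeds}.

There is an isomorphism from $\tilde c$ to $c$ that takes $x,x'$ to any two prescribed points of $X_0$.
By Item 3 of Lemma~\ref{lem:seeds} and \eqref{eq:equiv}, the number $q=\nu_{\tilde c}\{h:x,x'\in h\}$ is therefore the same for all
pairs $x\neq x'$. Moreover, $D_{\tilde c}$ and $D_c$ are at total variation distance at most $1/K$. Thus
\[\bigl|\nu_c\{h:x,x'\in h\}-q\bigr|\le m/K.\]
Let $\sigma_x=1$ on $X_i'$ and $\sigma_x=-1$ on $X_0$. Since $\sum_x\sigma_x=0$,
\[\mathop{\mathbb E}_{h\sim\nu_c}\Delta_i(h)^2=\frac1{K^2}\sum_{x,x'}\sigma_x\sigma_{x'}\bigl(\nu_c\{h:x,x'\in h\}-q\bigr)
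\le\frac2K+\frac{4m}K\le\frac{6m}K,\]
where the term $2/K$ accounts for the diagonal $x=x'$. By Markov's inequality, $\nu_c\{\Delta_i\ge\frac78\}\le8m/K$.
A union bound over the $n$ levels and the $N^R$ leaves of $\cT_c$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}

Take the class $\cH_1$. Lemma~\ref{lem:lower} with $\delta=0$ rules out symmetric learners.

For the upper bound we hash, as is done for point functions in \cite{BeNS13}.
By Lemma~\ref{lem:structure}, the target $h_w$ consists of the points with home $w$ and at most two exceptional points.
Colour all nodes and points independently and uniformly with $q=10^4$ colours. For colours $i,j,k$, let $f_{ijk}$ be the set of
points that have a home of colour $i$, or that themselves have colour $j$ or $k$.

Let $i$ be the colour of $w$, and let $j,k$ be the colours of the exceptional points, using a fixed colour for any that is missing.
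Then $f_{ijk}$ contains $h_w$, and it contains any other given point with probability at most $3/q$.
So its loss exceeds $\frac1{32}$ with probability at most $96/q<0.01$.
Running Selection on the $q^3$ hypotheses gives the required learner. \qed

\section{Littlestone classes have symmetric private learners}\label{sec:upper}

Let $\Ldim(\cH)=d$. For a class $G$, a hypothesis $f$ and a set $A\subseteq X$, let $G[f,A]$ consist of the members of $G$ that agree
with $f$ on $A$. Following Moran and Yan \cite{MY}, define for $0\le r\le d+1$
\[F_r=\bigl\{f:\ \Ldim(\cH[f,A])\ge s\text{ whenever }0\le s\le r\text{ and }|A|\le d+1-s\bigr\}.\]
Then $\cH\subseteq F_0$ and $F_{d+1}=\emptyset$. The {\it rank} $\rho(f)$ of $f\in F_0$ is the largest $r$ with $f\in F_r$.
Put $B=2(d+1)$. A finite family $G$ with $|G|\ge2$ is {\it concentrated around} a hypothesis $b$ if at every point fewer than $|G|/B$ of
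its members disagree with $b$.

The learner of \cite{MY} fixes, for each $f$, a set $F_0[f,A]$ that witnesses the rank of $f$.
We isolate the properties of these sets that its analysis needs.

\begin{definition}[Shadow]\label{def:shadow}
A shadow of $f\in F_0$ is a set $Q\subseteq F_0$ such that:
\begin{enumerate}
\item[(Q1)] $f\in Q$;
\item[(Q2)] $\Ldim(Q\cap F_s)\le\rho(f)-s$ for all $s\le\rho(f)$;
\item[(Q3)] every $G\subseteq F_0$ that is concentrated around a member of $Q$ intersects $Q$.
\end{enumerate}
\end{definition}

\begin{lemma}[after Moran and Yan]\label{lem:MY}
\
\begin{enumerate}
\item $\Ldim(F_s)\le d-s$ for $0\le s\le d$, and every $f\in F_0$ has a shadow of the form $F_0[f,A]$ with $|A|\le d$.
\item There is $m=O\bigl(\frac d\eps\log\frac d{\eps\delta}\bigr)$ such that every choice of shadows $\cQ=(Q_f)_{f\in F_0}$ determines,
measurably, an accurate $(\eps,\delta)$-private learner $\cA_\cQ$ with $m$ examples.
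It satisfies $\cA_{g\cQ}(gS)=g\cA_\cQ(S)$ for all $g\in\Aut(\cH)$.
\end{enumerate}
\end{lemma}

Since \cite{MY} works only with shadows of the form $F_0[f,A]$, we prove the lemma in Appendix~\ref{app:MY}.
The extra generality lets us pass to limits of such shadows, among which there is a canonical finite set.
In model-theoretic terms, we use the fact that a type of a stable formula has finitely many non-forking extensions \cite{She}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The class $F_0$ is countable, since its Littlestone dimension is finite. Give its power set the product topology.
Let $\cK_f$ be the closure of the family of shadows of $f$ that have the form $F_0[f,A]$ with $|A|\le d$.
It is nonempty and compact. Each of its members is a shadow of $f$, because a violation of (Q1), (Q2) or (Q3) depends on the
membership of only finitely many elements.

Moreover, $\cK_f$ is countable. Indeed, the dual class of $F_0$ has finite Littlestone dimension.
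Its closure has the same restrictions to finite sets, so it also has finite Littlestone dimension and is countable.
The intersections of at most $d$ sets, each a member of this closure or the complement of one, form a countable compact family.
This family contains $\cK_f$.

A nonempty countable compact Hausdorff space has a last nonempty Cantor--Bendixson derivative, and this derivative is finite.
Denote it by $\cK_f^*$. Every $g\in\Aut(\cH)$ maps $\cK_f$ homeomorphically onto $\cK_{gf}$, and so it maps $\cK_f^*$ onto $\cK_{gf}^*$.

Now choose each $Q_f$ uniformly from $\cK_f^*$, independently of the other choices and of the sample, and run $\cA_\cQ$.
This is a mixture of accurate private learners, so it is accurate and private.
The law of $\cQ$ is invariant under $\Aut(\cH)$, so it is also symmetric.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tower}]
By \cite[Corollary 2]{ALMM}, an accurate learner with $m$ examples that is $(0.1,O(1/(m^2\log m)))$-private has
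$m=\Omega(\log^*d)$, where $d=\Ldim(\cH)$. So $d\le\twr(O(m(\cH)))$, and Theorem~\ref{thm:upper} gives the first statement.

For the second, let $L=\log^*n$. Item 1 of Theorem~\ref{thm:main} gives $m(\cH_n)=O(L\log^2L)$, and $m(\cH_n)\to\infty$ by \cite{ALMM}.
Hence $L=\Omega\bigl(m(\cH_n)/\log^2m(\cH_n)\bigr)$. By Item 2, the number $m=m_{\rm sym}(\cH_n)$ satisfies $m\ge10n\ln(1+x)$, where
$x=5\cdot10^4m^3/n$. If $x\le1$, this gives $m\ge5nx>m^3$, which is impossible. So $x>1$, and $m\ge n>\twr(L-1)$.
(Substituting $m\ge n$ back into the inequality gives the bound $m=\Omega(n\log n)$ quoted in the abstract.)
\end{proof}

\section{Conclusion}

For thresholds, a private learner can be assumed to treat isomorphic inputs alike. We have shown that for general classes this
assumption can cost a tower under approximate privacy, and can destroy learnability under pure privacy.

Two questions remain open. The first is to characterize the classes that have a symmetric learner with pure privacy.
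By Theorem~\ref{thm:pure}, the representation dimension \cite{BeNS13} does not do so.
The second is a converse to the Hunt--Stein argument: does every countable non-amenable group act on a class for which
equivariance increases the private sample complexity?

\begin{thebibliography}{99}
\small

\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019. arXiv:1806.00949.

\bibitem{BMZ} A.~Baudisch, A.~Martin-Pizarro, and M.~Ziegler. Ample hierarchy. \emph{Fund. Math.}, 224, 2014.

\bibitem{BeNS13} A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of private learners. In \emph{ITCS}, 2013.

\bibitem{BeNS16} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12, 2016.

\bibitem{BIT} I.~Ben Yaacov, T.~Ibarluc\'ia, and T.~Tsankov. Eberlein oligomorphic groups. \emph{Trans. Amer. Math. Soc.}, 370, 2018.

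\bibitem{BLM} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem{BNS16} M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. In \emph{ITCS}, 2016.

\bibitem{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023. arXiv:2211.06387.

\bibitem{DS} P.~Dharangutte and A.~Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{Ev} D.~M. Evans. Ample dividing. \emph{J. Symbolic Logic}, 68, 2003.

\bibitem{EHN} D.~M. Evans, J.~Hubi\v{c}ka, and J.~Ne\v{s}et\v{r}il. Automorphism groups and Ramsey properties of sparse graphs. \emph{Proc. London Math. Soc.}, 119, 2019.

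\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem{Hall} M.~Hall. Projective planes. \emph{Trans. Amer. Math. Soc.}, 54, 1943.

\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115, 1994.

\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{KR} D.~Kelly and I.~Rival. Crowns, fences, and dismantlable lattices. \emph{Canad. J. Math.}, 26, 1974.

\bibitem{LR} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.

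\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{Lyu} X.~Lyu. Private learning of Littlestone classes, revisited. In \emph{STOC}, 2026.

\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

\bibitem{NTY} K.~Nissim, E.~Tsfadia, and C.~Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. Preprint, 2025.

\bibitem{Pes} V.~Pestov. On free actions, minimal flows, and a problem by Ellis. \emph{Trans. Amer. Math. Soc.}, 350, 1998.

\bibitem{She} S.~Shelah. \emph{Classification Theory and the Number of Non-isomorphic Models}. North-Holland, 1978.

\bibitem{ST} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.

\bibitem{Tent} K.~Tent. The free pseudospace is $n$-ample, but not $(n+1)$-ample. \emph{J. Symbolic Logic}, 79, 2014.

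\bibitem{Yan} C.~Yan. An \~Optimal differentially private learner for concept classes with VC dimension 1. Preprint, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:MY}}\label{app:MY}

The algorithm and its analysis are those of Moran and Yan \cite{MY}, arranged so as to use only (Q1)--(Q3).

\paragraph{Existence of shadows}
Suppose that $|A|\le d-r$ and $\Ldim(\cH[f,A])\le r$. We claim that $\Ldim(F_s[f,A])\le r-s$ for all $s\le r$.
Otherwise $F_s[f,A]$ shatters a tree of depth $r-s+1$. Each path of this tree, together with $A$, involves at most $d+1-s$ points.
So the members of $\cH[f,A]$ that follow the path form a class of Littlestone dimension at least $s$.
This gives $\Ldim(\cH[f,A])\ge r+1$, a contradiction.

Taking $A=\emptyset$ and $r=d$ gives $\Ldim(F_s)\le d-s$. For $r=\rho(f)$ a suitable $A$ exists because $f\notin F_{r+1}$, and then
$Q=F_0[f,A]$ satisfies (Q1) and (Q2). It also satisfies (Q3), because a union bound shows:
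\begin{equation}\label{eq:half}
\text{if $G$ is concentrated around $b$ and $|A|\le d+1$, then $|G[b,A]|>|G|/2$.}
\end{equation}

\paragraph{Concentrated families}
We need two facts.
\begin{enumerate}
\item[(a)] {\it If $G\subseteq F_s$ is concentrated around $b$, then $b\in F_{s+1}$.}
By \eqref{eq:half}, $b\in F_s$. If $|A|\le d-s$, then $G[b,A]$ has two members, which differ at some point $x$.
Applying the definition of $F_s$ to both of them, with the set $A\cup\{x\}$, gives $\Ldim(\cH[b,A])\ge s+1$.
\item[(b)] {\it A family $G$ with $\Ldim(G)\le k$ and $|G|>B^k$ has a concentrated subfamily.}
We may assume that $G$ is finite. The case $k=0$ is vacuous. If $G$ is not concentrated around its pointwise majority, then some point
splits it into two parts of size at least $|G|/B$. One of the parts has Littlestone dimension at most $k-1$, and we apply induction to it.
\end{enumerate}

\paragraph{Candidates}
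Fix the shadows and a sample $S$. The {\it trace} of a hypothesis is its restriction to the points of $S$.
By downward induction on the rank, call $g\in F_0$ a {\it candidate} if there is no candidate $f$ of higher rank and with the same trace
such that $g\in Q_f$. By (Q1), every $g\in F_0$ lies in the shadow of a candidate with the same trace and with rank at least $\rho(g)$.

The candidates with a given trace and a given rank $s$ contain no concentrated family $G$.
Indeed, its centre $b$ would have the same trace, and by (a) it would have rank above $s$.
So $b\in Q_f$ for a candidate $f$ with that trace and with rank above $s$. By (Q3), $Q_f$ contains a member of $G$, which is then not a candidate.

By (b) and (Q2), there are therefore at most $B^{d-s}$ candidates with a given trace and rank $s$.
At most $B^{\rho(f)-s}$ of them lie in any one shadow $Q_f$ with $\rho(f)\ge s$.

\paragraph{The learner}
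Put $\theta=\eps\delta/4$ and $\lambda=4B/\theta$. The learner $\cA_\cQ$ outputs a candidate $g$ with probability proportional to
\[\lambda^{\rho(g)}\exp\bigl(-\tfrac\eps4\,\mathrm{err}_S(g)\bigr),\]
where $\mathrm{err}_S(g)$ is the number of mistakes of $g$ on $S$.
This definition is measurable in $\cQ$ and involves no further choices, so $\cA_{g\cQ}(gS)=g\cA_\cQ(S)$ for $g\in\Aut(\cH)$.

\paragraph{Privacy}
Let $S,S'$ differ in one entry. Let $u,u'$ be the above weights on their respective candidates, but with mistakes counted only on the $m-1$
common examples. Write $|u|,|u'|$ for the total weights.

Suppose that $g$ is a candidate for $S$ but not for $S'$. Then $g\in Q_f$ for some candidate $f$ for $S'$, of rank $\rho(g)+t$ with $t\ge1$,
that agrees with $g$ on the common examples. Given $f$ and $t$, there are at most two possible traces of $g$ on $S$, and hence at most $2B^t$
possibilities for $g$. Each has weight $\lambda^{-t}u'(f)$. Since $2\sum_{t\ge1}(B/\lambda)^t\le\theta$, every event $E$ satisfies
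\[u(E)\le u'(E)+\theta|u'|.\]
Exchanging the roles of $S$ and $S'$ gives $|u'|\le(1+\theta)|u|$. The actual output distributions are within a factor $e^{\eps/4}$ of $u/|u|$
and $u'/|u'|$. Hence
\[\cA_\cQ(S)(E)\le e^{\eps/2}(1+\theta)\,\cA_\cQ(S')(E)+e^{\eps/4}(1+\theta)\theta\le e^\eps\cA_\cQ(S')(E)+\delta.\]

\paragraph{Accuracy}
The VC dimension of $F_0$ is at most $d$. By the Sauer--Shelah lemma, there are at most $2(emB/d)^d$ candidates.
If $S$ is realizable, one of them makes no mistakes, and so has weight at least $1$.
The probability that the output makes more than $m/32$ mistakes is therefore at most
\[2(emB\lambda/d)^d\,e^{-\eps m/128}.\]
This is at most $\frac1{32}$ when $m$ is a sufficiently large constant multiple of $\frac d\eps\log\frac d{\eps\delta}$.
For such $m$, uniform convergence shows that with probability at least $\frac{31}{32}$, every member of $F_0$ has loss within $\frac1{32}$ of its
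empirical loss. Thus $\cA_\cQ$ is accurate. \qed

\end{document}
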